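\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Lab}{\mathrm{Label}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Dn}{\mathrm{Down}}
\newcommand{\viol}{\mathrm{viol}}

\title{Compatible policies for exact policy optimization:\\
stochastic games in $2^{\tilde O(n^{1/3})}$ operations at every discount factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for policy improvement deteriorate when the discount factor approaches one or the numbers in the model become long. For policy optimization against an adversary, that is, for turn-based stochastic games with $n$ states, the best bound free of both effects has been the $2^{\tilde O(\sqrt n)}$ of random-facet methods. We give a randomized algorithm that finds exactly optimal policies in an expected $2^{O(n^{1/3}\log^4 m)}$ arithmetic operations, where $m$ is the number of actions. The rewards, transition probabilities and discount factors are arbitrary real numbers. The algorithm refines a critic, and it skips arbitrarily long runs of digits by sampling policies that are compatible with the critic and evaluating them exactly.
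\end{abstract}

\section{Introduction}
Policy optimization alternates between fitting a critic and improving a policy against it. Surrogate objectives make each improvement monotonic \cite{KL,TRPO}, and Tomczak et al.\ \cite{Tom} identify critics that leave the gradient of the surrogate unbiased. These results concern a single update, and the progress they guarantee vanishes as the discount factor $\gamma$ tends to one. The question behind them is how much work it takes to reach an optimal policy, and whether that work must grow with the horizon.

We study this question for a known finite model in which an adversary may control some of the states. This includes Markov decision processes (MDPs) and is a basic model of robust policy optimization. We ask for a bound that depends only on the numbers of states and actions. Recent advances on such games measure time in the bit length of the input, so they give no such bound. As far as we know, the exponent $1/2$ of the random-facet bound has not been improved before.

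We lower that exponent to $1/3$. The difficulty is that policies may be tied to any number of digits, so an algorithm that gains a few digits per step has no bound of the required kind. Our remedy is to reverse the usual notion of compatibility. Instead of choosing a critic to suit a policy, we sample a policy that suits the critic, in such a way that it tends to remain suitable while the critic becomes more accurate.

\section{Preliminaries}
A game has states $[n]=\{1,\dots,n\}$, each owned by Max or Min. After duplicating actions, every state has $k=2^h\ge2$ actions, named by strings of $h$ bits. We write $m=nk$, and $\ell=nh$ for the number of bits that describe a pair of policies. Action $i$ at state $j$ has a real reward $c_{ji}$ and a nonnegative row $p_{ji}$ whose sum is less than one. This row is the transition law multiplied by the discount factor. All norms are maximum norms.

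The Bellman operator is $F_j(x)=\max_i(c_{ji}+p_{ji}x)$ at the states of Max, with a minimum at the states of Min. It is monotone, and
\begin{equation}\label{eq:strict}
F_j(x+s\one)<F_j(x)+s\qquad\text{for all } j,\ x \text{ and } s>0 .
\end{equation}
We use the following standard facts \cite{Sha}. The operator has a unique fixed point $V^*$. Each coordinate of $V^*$ is the max-min of the values of pairs of deterministic policies, and the actions that are greedy for $V^*$ are optimal.

A \emph{critic} is a vector $w\in\mathbb R^n$. For $K\subseteq[n]$, let $V^K(w)$ be the vector that equals $w$ outside $K$ and is fixed by $F$ on $K$. Computing it means solving a game with $|K|$ states. A \emph{restriction} $\omega$ fixes some of the $\ell$ bits, and $V^{K,\omega}(w)$ is the same vector for the game that keeps only the actions agreeing with $\omega$. It is $1$-Lipschitz in $w$. If $\omega$ is \emph{complete} on $K$, meaning that it fixes all bits of $K$, then $V^{K,\omega}$ is affine with a substochastic matrix.

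We count additions, subtractions, multiplications, divisions, comparisons and fair coin flips.

\section{Related work}
Two classical results bound the cost of exact policy optimization without reference to bit length. The first extends Ye's theorem for MDPs \cite{Ye}.

\begin{theorem}[\cite{HMZ}]
With discount factor $\gamma$, strategy iteration ends after $O\big(\frac m{1-\gamma}\log\frac n{1-\gamma}\big)$ iterations.
\end{theorem}

Related bounds for robust MDPs with a fixed discount appear in \cite{ZY}. When the discount is unrestricted, greedy improvement can take exponentially many steps \cite{Fea,HDJ}. The linear program of an MDP can also have exponential straight line complexity, which is an obstacle for interior point methods \cite{SLC}. The second result holds for all discounts.

\begin{theorem}[\cite{Lud,Hal}]
Random-facet methods solve every game in an expected $2^{O(\sqrt{n\log m})}\,\mathrm{poly}(m)$ operations.
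\end{theorem}

Zwick \cite{Zwi} recently sharpened the analysis of a method in this family. For mean-payoff games of size $N$ with real data and $q$ random positions, $N^{O(2^q)}$ operations suffice \cite{LXF}. Much more is known in terms of the bit length $L$. Stochastic mean-payoff games can be decided in $2^{O(\log^2L)}$ bit operations \cite{OAI}, and polynomial-time approximation has been announced even for concurrent games \cite{Con}.

Our proof uses several existing ideas. To our understanding, the recursion on two mass vectors in Section~\ref{sec:label} is the mechanism of the quasipolynomial algorithms in \cite{OAI}, with a precursor in the work of Parys \cite{Par}. We claim no novelty for it, and we prove the version we need. The batches of Section~\ref{sec:sample} use the dichotomy of Karp, Upfal and Wigderson \cite{KUW}. The elimination in Section~\ref{sec:predict} is modelled on sparsified Cholesky factorization \cite{Kyn}. Lemma~\ref{lem:square} is a multiplicative analogue of a lemma of Goemans, given in \cite{Rad}, and Lemma~\ref{lem:scale} is related to parametric search \cite{Meg}.

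\section{Compatible policies for exact policy optimization}

\begin{theorem}\label{thm:main}
A randomized algorithm computes $V^*$ and optimal policies for both players in an expected $2^{O(n^{1/3}\log^4m)}$ operations. Its output is always correct. The bound holds for arbitrary real rewards, transition probabilities and discount factors below one.
\end{theorem}

The proof is by induction on $n$, with $k$ fixed. The case $n=1$ is immediate. Let $n\ge2$, and let $T(n/2)$ bound the expected cost of solving games with at most $n/2$ states.

The main subroutine tells us in which direction to move each coordinate of a critic (Section~\ref{sec:label}). It must skip long runs of digits, and so must the outer algorithm. We first build the tools for this: a sampler of policies, a prediction of the critic from sampled policies, and a search for the scale at which a prediction fails.

\subsection{Sampling compatible policies}\label{sec:sample}
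Fix some disjoint sets of states. A restriction $\omega$ on their union is \emph{compatible} with a pair $(w,t)$ if $\|V^{K,\omega}(w)-w\|\le t$ for each of the sets $K$. A sequence of pairs is \emph{nested} if consecutive pairs $(w,t)$ and $(w',t')$ satisfy
\[
2\|w'-w\|+t'\le t .
\]
Along a nested sequence, an incompatible restriction stays incompatible.

Suppose that the empty restriction is compatible. We complete it in \emph{batches}, fixing all bits of Max before any bit of Min. Call the compatible restriction built so far the \emph{context}, and let the current player have $f\ge1$ free bits. Let $\cA$ be the family of assignments to some of these bits that are compatible when added to the context. Let $\cA_j$ consist of its members with exactly $j$ bits.

The family $\cA$ has two properties. It is closed under taking subassignments, because fixing bits of one player moves all values in one direction. Moreover, every member extends to a member of $\cA_f$, because fixing bits according to optimal actions changes no value.

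A free bit is \emph{forced} by $\omega\in\cA$ if only one of its values keeps $\omega$ in $\cA$. Put $s=\lceil f^{2/3}\rceil$, and call $\omega\in\cA_j$ \emph{good} if it forces at least $s-j$ bits. A \emph{trial} picks $j$ uniformly from $\{0,\dots,s\}$. It then draws up to $3^{4\lceil\ell^{1/3}\rceil}$ uniform assignments with $j$ bits, stopping at the first one in $\cA$. The trial succeeds if it finds one and that one is good. A batch consists of the first successful assignment together with the bits that it forces.

\begin{lemma}\label{lem:sample}
(a) A batch is compatible and costs an expected $2^{O(\ell^{1/3})}$ compatibility tests. At most $6\ell^{1/3}$ batches complete the restriction.

(b) Consider a nested sequence, chosen adaptively, along which a fixed context stays compatible. Suppose that a new batch is drawn in this context only after the previous one has become incompatible. Then the expected number of draws is $O(\ell^7)$.
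\end{lemma}

\begin{proof}
Let $\phi_j$ be the fraction of assignments with $j$ bits that lie in $\cA$. The two properties of $\cA$ give
\[
\frac{\phi_{j+1}}{\phi_j}=1-\frac{e_j}{2(f-j)},
\]
where $e_j$ is the mean number of bits forced by a member of $\cA_j$. Let $j^*\le s$ be the first index at which at least a fraction $1/\ell$ of $\cA_j$ is good. For $j<j^*$ we have $e_j\le(s-j-1)+f/\ell\le s-j$, so the ratio is at least $1-s/(2f)\ge e^{-s/f}$. Hence $\phi_{j^*}\ge e^{-s^2/f}\ge e^{-4\ell^{1/3}}$.

A trial therefore picks $j^*$ and finds a uniform member of $\cA_{j^*}$ with probability at least $1/(4\ell)$. It succeeds with probability at least $1/(4\ell^2)$. Every extension of $\omega$ in $\cA_f$ agrees with the forced bits, so the batch is compatible. Each batch lowers $f^{1/3}$ by at least $1/3$. This proves (a).

For (b), note that the families $\cA$ at successive draws decrease. If a batch has become incompatible, then its assignment $\omega$ has left $\cA$. Otherwise an extension of $\omega$ in $\cA_f$ would contain the whole batch.

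The family $\cA$ is determined by the signs of $V^{K,\pi}(w)_j-w_j\pm t$ for complete $\pi$. These are at most $2n2^\ell$ affine functions of $(w,t)\in\mathbb R^{n+1}$, so only $2^{O(\ell^2)}$ families are possible. Define
\[
\Psi(\cA)=\sum_{j\le s}\ln|\cA_j|,\qquad 0\le\Psi(\cA)=O(\ell^2).
\]
Fix a possible family $\cB$. Call it \emph{eligible} at a draw if $\cB\subseteq\cA$ and $\Psi(\cB)\ge\Psi(\cA)-1/(2\ell)$. In that case at least a fraction $1/(2\ell)$ of $\cA_{j^*}$ is good and lies in $\cB$. So the drawn assignment lies in $\cB$ with probability at least $1/(8\ell^2)$.

Suppose that a block of $\kappa$ draws is followed by another draw, and that $\Psi$ has dropped by at most $1/(2\ell)$ in the meantime. Then the final family was eligible at all $\kappa$ draws and was missed by all of them. By a union bound over $\cB$, this has conditional probability at most $1/2$ for a suitable $\kappa=O(\ell^4)$. Since $\Psi$ can drop by $1/(2\ell)$ only $O(\ell^3)$ times, (b) follows.
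\end{proof}

We keep batches on a stack. When the pair $(w,t)$ changes, we discard the first incompatible batch and all later ones, and draw again. Applying (b) to each context shows that a stack of height at most $D$ undergoes an expected $\ell^{O(D)}$ draws along any nested sequence.

\subsection{Predicting the critic}\label{sec:predict}
A complete restriction $\pi$ on $K$ and a state $v\in K$ define a linear \emph{relation} $u_v=V^{K,\pi}(u)_v$. For a list of relations, let $\viol(u)$ be the largest absolute difference between the two sides. The next lemma shows that relations from games of half the size determine a critic up to one parameter. The condition number does not depend on the data.

\begin{lemma}\label{lem:predict}
Let $\emptyset\ne A\subseteq[n]$, and consider an adaptive nested sequence whose critics agree outside $A$. There are an integer $C=n^{O(1)}$ and a procedure that answers each pair $(w,t)$ with one of the following.
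\begin{enumerate}
\item[(i)] A set $K\subseteq A$ with $\|V^K(w)-w\|>t$. This answer ends the sequence.
\item[(ii)] A list of relations, a set $Z\subseteq A$ with $|Z|\le1$, and an affine map $E:\mathbb R^Z\to\mathbb R^n$. The vector $E(\xi)$ equals $\xi$ on $Z$ and $w$ outside $A$. Every $u$ that equals $w$ outside $A$ satisfies
\begin{equation}\label{eq:cond}
\|u-E(u_Z)\|\le C\,\viol(u).
\end{equation}
\end{enumerate}
An answer costs an expected $2^{O(\ell^{1/3})}\mathrm{poly}(m)\,T(n/2)$ operations. If every pair after the first has $\viol(w)>t$ for the preceding list, then the expected number of pairs is at most $Q=\ell^{O(\ell^{1/3}\log n)}$.
\end{lemma}

\begin{proof}
We build $E$ in tiers, keeping its matrix substochastic. Initially $Z=A$, and \eqref{eq:cond} holds with constant $0$.

For $v\in Z$ put $K_v=\{j:E_{jv}>1/2\}$. These sets are disjoint subsets of $A$, and $v\in K_v$. Call $v$ \emph{small} if $|K_v|\le n/2$. At most one $v$ is not small. If none is small, we return (ii).

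Otherwise we apply Section~\ref{sec:sample} to the sets $K_v$ with $v$ small. If the empty restriction is incompatible, we return (i). If it is compatible, we obtain a complete compatible restriction $\pi$, and we list the relations $u_v=V^{K_v,\pi}(u)_v$. Let $G$ be the matrix of the maps $g_v(\xi)=V^{K_v,\pi}(E(\xi))_v$. It is substochastic. Also $G_{vv}\le1/2$, because $V^{K_v,\pi}$ reads only states outside $K_v$.

Colour the small states greedily with eight colours, so that at most one eighth of the off-diagonal weight of $G$ among them joins equal colours. At least half of them then send off-diagonal weight at most $1/4$ to their own colour. Let $Y$ be the largest colour class among these states. Then $|Y|\ge|Z|/32$, and the rows of $G_{YY}$ sum to at most $3/4$.

Put $Z'=Z\setminus Y$. Given $\xi'\in\mathbb R^{Z'}$, extend it to $\xi\in\mathbb R^Z$ by solving $\xi_v=g_v(\xi)$ for $v\in Y$, and set $E'(\xi')=E(\xi)$. The new matrix is again substochastic.

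Suppose that \eqref{eq:cond} held for $E$ with constant $c$. Then $|u_v-g_v(u_Z)|\le(c+1)\viol(u)$ for $v\in Y$. Since $\|(I-G_{YY})^{-1}\|\le4$, inequality \eqref{eq:cond} holds for $E'$ with constant $5c+4$. There are $O(\log n)$ tiers, so the final constant is $n^{O(1)}$.

The sets used in a tier depend only on the restrictions of earlier tiers. We may therefore keep the batches of all tiers on one stack, whose height is $O(\ell^{1/3}\log n)$. At a new pair we inspect the tiers in order. In each tier we first test the empty restriction, and then keep or redraw its batches. A relation violated by more than $t$ makes some batch incompatible, so every such pair causes a draw or the answer (i). The bounds follow from Lemma~\ref{lem:sample}.
\end{proof}

\subsection{Finding a scale}\label{sec:scale}
After a prediction we need the order of magnitude of its error. Bisection on the exponent would take a number of steps that depends on the data. The next two lemmas avoid this.

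We say that an array of numbers has \emph{size} at most $\Gamma\ge1$ in given real variables if its entries have the form $f_i/g$. Here $f_i$ and $g$ are integer polynomials in the variables, $g$ is nonzero at their actual values, the degrees are at most $\Gamma$, and the absolute coefficients of each polynomial sum to at most $2^\Gamma$. For matrices of dimension $O(m)$, multiplication adds sizes, up to a term $O(\log m)$. Inverting a matrix, or stacking $O(m)$ arrays, multiplies the size by $\mathrm{poly}(m)$.

\begin{lemma}\label{lem:square}
Let $q_1,\dots,q_J$ each have size at most $\Gamma$ in the same $N$ variables. If $q_1\ge2$ and $q_{i+1}\ge q_i^2$ for all $i$, then $J=O(N\log(2N\Gamma))$.
\end{lemma}

\begin{proof}
By induction, $q_{i+1}\ge2q_1\cdots q_i$. So each of the $2^J$ products $\prod_{i\in I}q_i$, taken in binary order, is at least twice the previous one. Their $2^{2^J}$ subset sums are therefore distinct. After we clear the denominators, each sum is an integer polynomial of degree at most $J\Gamma$ with coefficients bounded by $2^{J+J\Gamma}$. Counting such polynomials gives $2^J\le(J+J\Gamma+2)(J\Gamma+1)^N$, which implies the claim.
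\end{proof}

Consider a test that answers \emph{low} or \emph{high} at any radius $r>0$. With its answer it supplies a \emph{certificate}, which is a finite list of true linear inequalities, strict or weak, in $r$ and a fixed vector $\xi\in\mathbb R^{O(m)}$. The coefficients of each inequality have size at most $\Gamma$ in the entries of the rows $p_{ji}$. We regard the answer as valid at every radius that satisfies the list. The test need not be monotone.

\begin{lemma}\label{lem:scale}
Let $0<\alpha_0\le\beta_0$ be regarded as low and high, respectively. With $\mathrm{poly}(m,\log\Gamma)$ tests one can find a low $\alpha$ and a high $\beta$ in $[\alpha_0,\beta_0]$ with $\beta\le16\alpha$. Both are linear forms in $(\xi,\alpha_0,\beta_0)$ with coefficients of size $O(\Gamma+\log m)$.
\end{lemma}

\begin{proof}
After a test at $r\in[\alpha_0,\beta_0]$, the radii in $[\alpha_0,\beta_0]$ that satisfy the certificate form an interval with endpoints $r_-\le r\le r_+$. If the answer is low, replace $r$ by $(r_-+r_+)/2$, which is at least $r/2$. If it is high, replace $r$ by $\min\{2r_-,(r_-+r_+)/2\}$, which is at most $2r$. The replacement satisfies the certificate and has the stated form, however $r$ was obtained.

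Start from $(\alpha,\beta)=(\alpha_0,\beta_0)$, and repeat the following pass while $\beta>16\alpha$. Put $\alpha_1=\alpha$. As long as $r=4\alpha^2/\alpha_1$ is below $\beta$, test at $r$. After a low answer, set $\alpha$ to the replacement. After a high answer, lower $\beta$ to the replacement if that is smaller, and end the pass.

A low answer raises $q=\alpha/\alpha_1$ to at least $2q^2$. Let the ratio $\beta/\alpha$ be $H$ before a pass and $H'$ after it. The final $q$ satisfies both $H'\le8q$ and $H'\le H/q$, so $(H'/8)^2\le H/8$.

All these ratios have size $O(\Gamma+\log m)$ in the $O(mn)$ variables $p,\xi,\alpha_0,\beta_0$. Lemma~\ref{lem:square} bounds the length of a pass. Applied to the numbers $H/8$ in reverse order, it also bounds the number of passes.
\end{proof}

\subsection{Labelling the states}\label{sec:label}
Let $x\in\mathbb R^n$ and $R>0$, and let $a$ and $b$ be positive vectors of \emph{masses}. We write $a(X)=\sum_{j\in X}a_j$.

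An \emph{upper witness} is a vector $y\le x+R\one$ whose \emph{support} $\{j:y_j>x_j\}$ has $a$-mass at most $1$, and which satisfies $y_j\le F_j(y)$ on its support. Its \emph{peak} is $\{j:y_j\ge x_j+0.9R\}$. Symmetrically, a \emph{lower witness} is a vector $z\ge x-R\one$ whose support $\{j:z_j<x_j\}$ has $b$-mass at most $1$, and which satisfies $z_j\ge F_j(z)$ there. Its peak is $\{j:z_j\le x_j-0.9R\}$.

The task $\Lab(x,R,a,b)$ is to return a set that contains the peak of every upper witness and misses the peak of every lower witness.

\begin{theorem}\label{thm:label}
For $a=b=\one/n$, the task $\Lab$ can be solved in an expected $2^{O(n^{1/3}\log^4m)}\,T(n/2)$ operations. The output comes with a list of true linear inequalities in $(c,x,R)$, with coefficients of size $2^{\mathrm{poly}(m)}$ in $p$. The same output is correct for all $(c,x,R)$ that satisfy the list.
\end{theorem}

We recurse on the masses. If $a_jb_j>1$ for all $j$, then $\{j:a_j\le1\}$ is a correct answer. Every recursive call multiplies all products $a_jb_j$ by at least $10/9$, so the recursion has depth $O(\log n)$. We now describe one call. Witnesses with an empty peak impose no requirement and are ignored.

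\paragraph{Sweeps.}
Throughout the call, all critics $w$ satisfy $\|w-x\|\le0.4R$, and all radii are at most $R/10$. For an upper witness $y$, define its \emph{height}, the \emph{depth} of a state, and its \emph{spread} by
\[
M_y=\max_j(y_j-w_j),\qquad d_y(j)=M_y-(y_j-w_j),\qquad
\sigma_y=\min\{\rho:a(\{d_y\le\rho\})>0.9\},
\]
where $\min\emptyset=\infty$. For a lower witness $z$, use $w-z$ and $b$ instead. Heights are at least $R/2$, so every state of depth less than $R/10$ lies in the support. Define
\[
\Up(w,r)=\Lab(w,r,a/0.9,b),\qquad \Dn(w,r)=[n]\setminus\Lab(w,r,a,b/0.9).
\]
By \eqref{eq:strict}, the vector $y-(M_y-r)\one$ is an upper witness for $(w,r,a,b)$. Its support is $\{d_y<r\}$ and its peak is $\{d_y\le r/10\}$. Together with the symmetric statement, this gives
\begin{equation}\label{eq:up}
\begin{aligned}
&\Up(w,r)\cap\{d_z\le r/10\}=\emptyset &&\text{for every lower witness } z,\\
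&\Up(w,r)\supseteq\{d_y\le r/10\} &&\text{for every upper witness } y \text{ with } \sigma_y\ge r .
\end{aligned}
\end{equation}
The mirror statements hold for $\Dn$.

We maintain a set $A$ of \emph{active} states. An \emph{upward sweep} of length $L$ and radius $r$ repeats the following step $10L/r$ times: raise $w$ by $r/10$ on $\Up(w,r)\cap A$. It has two effects.
\begin{enumerate}
\item[(S1)] A lower witness keeps its height, and the depth of each state falls by the displacement of that state. In particular its spread does not grow.
\item[(S2)] Let $y$ be an upper witness for which $\{d_y\le r/10\}\subseteq A$ throughout. Then either its height falls by $L$, or its final spread is at most $2r$.
\end{enumerate}
The first line of \eqref{eq:up} gives (S1). For (S2), a step with $\sigma_y\ge r$ lowers the height by exactly $r/10$, and so it increases no depth. Any other step ends with spread at most $1.1r$. Downward sweeps are symmetric.

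\paragraph{First step.}
Put $\nu=8(n+1)$, $B=\nu^2$ and $\rho_0=R/(100B)$. Start from $w=x$ and $A=[n]$. Run an upward and then a downward sweep, each of length $0.3R$ and radius $\rho_0/2$. Call the result $w^0$. A witness is \emph{tracked} if its spread at $w^0$ is at most $\rho_0$.

At $w^0$ every witness has height at most $R$, and every untracked witness has height at most $0.7R$. So on the peak of an upper witness,
\begin{equation}\label{eq:first}
w^0_j\ge x_j-0.1R,\qquad\text{and}\qquad w^0_j\ge x_j+0.2R\ \text{ if the witness is untracked}.
\end{equation}
The mirror statement holds for lower witnesses.

We next move states out of $A$ into two disjoint sets $P$ and $N$, and we call these states \emph{frozen}. A tracked upper witness is \emph{open} until the part of its support in $P$ has $a$-mass above $0.9$. For lower witnesses, use $N$ and $b$. Our aim is to leave no open witness.

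We call $(w,\rho)$ \emph{flat} if every open witness has spread at most $\rho$ and has depth at least $10B\rho$ at every frozen state. Thus $(w^0,\rho_0)$ is flat. An active state is \emph{$t$-loose} if it has depth at least $t$ for all open witnesses of one specified kind, upper or lower.

\begin{lemma}\label{lem:stage}
From a flat pair $(w,\rho)$, a \emph{stage} of $\mathrm{poly}(n)$ recursive calls produces a flat pair $(w',\rho')$ with $\rho'=\rho/(10B)$ and $\|w'-w\|\le B\rho/2$. It moves only active states and may freeze some of them. If a $B\rho$-loose state is supplied, the stage freezes it.
\end{lemma}

\begin{proof}
We describe the upward half of a stage. Suppose that all open witnesses have spread at most $\rho$, and depth at least $\mu$ at frozen states, where $\mu\ge\nu\rho$. Put $\eta=4\mu/\nu\ge4\rho$.

Run an upward sweep of length $\mu/2=(n+1)\eta$ and radius $\rho'/2$. Frozen states keep depth at least $\mu/2$, so (S2) applies. There are at most $n$ displacements. Hence, for some $\lambda\in\{0,\eta,\dots,n\eta\}$, none of them lies in $(\lambda,\lambda+\eta)$. Move the states with displacement at least $\lambda+\eta$ into $P$, and reset their displacement to $\lambda+\eta/2$.

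Consider an open lower witness. By (S1), the newly frozen states initially had depth at least $\eta>\rho$, and they end with depth at least $\eta/2$. Its height is unchanged, and its spread has not grown.

Consider an open upper witness, and let its height fall by $\Delta$ during the sweep. If $\Delta>\lambda+\rho$, then every state of initial depth at most $\rho$ has moved by more than $\lambda$. All these states enter $P$, so the witness is no longer open.

If $\Delta\le\lambda+\rho$, then $\Delta<\mu/2$, and (S2) gives spread at most $\rho'$. Both before and after the reset, the newly frozen states have depth at least $\lambda+\eta/2-\Delta\ge\eta/4>\rho'$. So the reset changes neither the height nor the spread.

After this half, frozen states have depth at least $\eta/4=\mu/\nu$ for all open witnesses. A stage consists of the upward half with $\mu=B\rho$, followed by the symmetric downward half with $\mu=\nu\rho$. At its end, frozen states have depth at least $\rho=10B\rho'$.

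If a state is $B\rho$-loose for lower witnesses, we raise it at every step of the upward sweep. Its depth for these witnesses stays at least $B\rho/2$, so \eqref{eq:up} remains true of the raised sets for all open witnesses. Its displacement is maximal, so it is frozen. For a state that is loose for upper witnesses, exchange the two directions.
\end{proof}

\begin{lemma}\label{lem:loose}
Let $K\subseteq A$ and $0<t\le R/10$. If $\|V^K(w)-w\|\ge t$, then a state attaining this norm is $t$-loose.
\end{lemma}

\begin{proof}
Write $V=V^K(w)$. By symmetry, suppose that $V_j-w_j=e$ is the norm. Put $u=V-(e-t)\one$. Then $u\le w+t\one$, with equality at $j$. Also $u_i\le F_i(u)$ on $K$, and $u_i\le w_i$ outside $K$.

Let $z$ be a lower witness, and suppose that $s=\max_i(u_i-z_i)$ exceeds $M_z$. At a maximizing state $i$ we have $0\le d_z(i)<u_i-w_i\le t$. So $i$ lies in $K$ and in the support of $z$. Then \eqref{eq:strict} gives the contradiction
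\[
u_i\le F_i(u)\le F_i(z+s\one)<z_i+s=u_i .
\]
Hence $u_j-z_j\le M_z$, which says that $d_z(j)\ge t$.
\end{proof}

\paragraph{Second step.}
To \emph{shrink} is to run a fixed number of stages, enough to divide the radius by a factor $\Theta\ge10^4BC$. From radius $\rho$, this moves the critic by at most $B\rho$.

We repeat the round below. Whenever a stage freezes a state, we abandon the round and restart Lemma~\ref{lem:predict} with the new set $A$. We stop if $A$ becomes empty. No witness is then open, because an open witness has an active state of depth zero.

A round starts from a flat pair $(w,\rho)$. Until a state is frozen, all its critics stay within $2B\rho$ of $w$. Frozen states therefore keep depth at least $6B\rho$.
\begin{enumerate}
\item Give the pair $(w,10B\rho)$ to Lemma~\ref{lem:predict}. If the answer is (i), then Lemma~\ref{lem:loose} supplies a loose state, and we freeze it in one stage.

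\item Otherwise shrink to $(w_1,\rho_1)$. If $\viol(w_1)>10B\rho_1$, end the round with this pair.

\item Put $\tilde w=E((w_1)_Z)$. By \eqref{eq:cond}, $\|\tilde w-w_1\|\le10BC\rho_1$. So at $\tilde w$ the open witnesses have spread at most $(20BC+1)\rho_1$, which is at most $\beta_0:=\rho/100$.

If $F_j(\tilde w)=\tilde w_j$ for all $j\in A$, stop the second step. No witness is open in this case. Indeed, an open upper witness would satisfy $y_j\le F_j(\tilde w+M_y\one)<\tilde w_j+M_y=y_j$ at a state of depth zero, and lower witnesses are symmetric.

\item Choose $j\in A$ with $F_j(\tilde w)\ne\tilde w_j$, and put $\alpha_0=\min\{\|V^{\{j\}}(\tilde w)-\tilde w\|,\beta_0\}$. By Lemma~\ref{lem:loose}, the state $j$ is $\alpha_0$-loose at $\tilde w$.

Apply Lemma~\ref{lem:scale} to the test that answers low at $r$ if $\Up(\tilde w,r)$ or $\Dn(\tilde w,r)$ meets $A$, and high otherwise. Its certificate consists of the certificates of these two calls. By \eqref{eq:up}, a low answer supplies an $(r/10)$-loose state, and a high answer shows that all open witnesses have spread below $r$. We obtain $\beta\le\beta_0$ such that $(\tilde w,\beta)$ is flat, together with a $(\beta/160)$-loose state.

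\item Shrink from $(\tilde w,\beta)$ to $(w_2,\rho_2)$, so that $\rho_2=\beta/\Theta$. If $Z\ne\emptyset$, add a constant to $w_2$ on $A$ so that it agrees with $\tilde w$ on $Z$. This constant is at most $B\beta$ in absolute value. It changes no depth in $A$ for an open witness, so the pair remains flat.

If $\|w_2-\tilde w\|\le\beta/640$, then the loose state is still $(\beta/320)$-loose at $w_2$. Since $\beta/320\ge B\rho_2$, we can freeze it in one stage. Otherwise \eqref{eq:cond} gives $\viol(w_2)>\beta/(640C)>10B\rho_2$, and we end the round with $(w_2,\rho_2)$.
\end{enumerate}

Between two restarts, a round moves the critic by at most $2B\rho$ and divides $\rho$ by at least $\Theta$. So the pairs given to Lemma~\ref{lem:predict} are nested. Each of them after the first violates the preceding list, and hence the expected total number of rounds is at most $nQ$.

Every round, even an abandoned one, moves the critic by at most $3B\rho$ and divides $\rho$ by at least $10B$. The total movement is thus at most $4B\rho_0<0.1R$, and all radii and tolerances are at most $10B\rho_0=R/10$. This justifies our standing assumption on critics and radii.

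\paragraph{Third step.}
Put $(a',b')=(a/2,4b)$ on $P$ and $(a',b')=(4a,b/2)$ elsewhere. All products of masses double. Since no witness is open, the support of each tracked witness has new mass at most $1/2+4/10<1$. So $S'=\Lab(x,R,a',b')$ is correct for all tracked witnesses. By \eqref{eq:first} and its mirror image, the set
\[
\{j:w^0_j>x_j+0.1R\}\ \cup\ \{j\in S':w^0_j\ge x_j-0.1R\}
\]
is correct for all witnesses. We return this set.

\begin{proof}[Proof of Theorem~\ref{thm:label}]
We have shown that the output is correct. It remains to construct the certificate and to bound the cost.

Carry every retained critic and radius as a linear form in $(c,x,R)$ whose coefficients are rational functions of $p$. In particular, $\tilde w$ is expressed through the sampled restrictions, and $\alpha,\beta$ through Lemma~\ref{lem:scale}. Each vector $V^K(w)$ used in Lemma~\ref{lem:loose} is expressed through an optimal complete restriction. The certificate consists of $R>0$ and the following conditions, whenever they were used:
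\begin{itemize}
\item the certificates of the calls in sweeps, of the call in the third step, and of the tests that justify the final $\alpha$ and $\beta$, with the appropriate forms substituted;
\item the Bellman equations for $V^K(w)$ and the other hypotheses of Lemma~\ref{lem:loose};
\item the bounds $\|\tilde w-w_1\|\le10BC\rho_1$, $\ 0<\alpha,\beta\le\beta_0$, $\ \beta\le16\alpha$ and $\|w_2-\tilde w\|\le\beta/640$;
\item the final equations $F_j(\tilde w)=\tilde w_j$.
\end{itemize}
Once we name the indices that attain the maxima and minima, all of these are linear inequalities. The correctness argument uses nothing else. The compatibility of the sampled restrictions, the violations of relations and the discarded test radii affect only the running time. So the output is correct whenever the list holds.

Between restarts, each completed round makes some pair of a set $K$ and a complete restriction on $K$ permanently incompatible. There are at most $(k+1)^n\le3^\ell$ such pairs, so a call never has more than $2^{O(\ell)}$ rounds. Let $\Gamma'$ bound the sizes in the certificates of recursive calls. A round composes the current forms with $O(1)$ linear maps of size $O(\Gamma')+m^{O(\log n)}$. Hence the new certificate has size $2^{O(\ell)}(\Gamma'+m^{O(\log n)})$. Over $O(\log n)$ levels this remains $2^{\mathrm{poly}(m)}$, so each use of Lemma~\ref{lem:scale} takes $\mathrm{poly}(m)$ tests.

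A call therefore makes an expected $Q\,\mathrm{poly}(m)$ recursive calls. It spends an expected $Q\,2^{O(\ell^{1/3})}\mathrm{poly}(m)\,T(n/2)$ operations in Lemma~\ref{lem:predict}. Passing certificates upward costs a factor $\mathrm{poly}(m)$ per level. All these bounds hold conditionally on the past, so they multiply. The total is
\[
(Q\,\mathrm{poly}(m))^{O(\log n)}\,T(n/2)=2^{O(\ell^{1/3}\log^2n\,\log m)}\,T(n/2).
\]
Since $\ell\le n\log_2m$, the theorem follows.
\end{proof}

\subsection{From labels to optimal policies}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first use labels to measure distances. Let $V$ be the value of a game with $n$ states. Given a critic $x$, raise it by $R/20$ on $\Lab(x,R,\one/n,\one/n)$ and lower it by $R/20$ elsewhere. Call the result $x'$.

Put $M=\max_j(V_j-x_j)$. Every set has mass at most $1$, so $V-\max\{M-R,0\}\one$ is an upper witness. Together with the symmetric lower witness, this gives
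\begin{equation}\label{eq:step}
\|V-x'\|\le\max\{\|V-x\|,R\}-R/20 .
\end{equation}
In particular, if $\|V-x\|\le R$, then one call reduces this bound by the factor $0.95$. We call this \emph{refining}.

Now take $60$ such steps from $x$ with $R$ fixed. Answer \emph{far} if the critic has moved by more than $2R$, and \emph{near} otherwise. By \eqref{eq:step}, the answer far implies $\|V-x\|>R$, and the answer near implies $\|V-x\|\le4R$. This test inherits a certificate from Theorem~\ref{thm:label}.

The algorithm maintains $(x,\rho)$ with $\|V^*-x\|\le\rho$. It starts from $x=0$ and $\rho=1+\|c\|/(1-\gamma)$, where $\gamma$ is the largest row sum. It keeps a stack of batches for the single set $K=[n]$. Put $J=100\cdot6^\ell$. Each iteration has three steps.
\begin{enumerate}
\item Choose $t$ uniformly from $\{(4+i/J)\rho:1\le i\le J\}$. The empty restriction is compatible with $(x,t)$. Update the stack to obtain a complete compatible restriction $\pi$.

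To test a restriction, run the distance test on the restricted game at radius $5\rho$. The answer far means that it is incompatible. After the answer near, refine until the distance from its value to $x$ is known within $\rho/(4J)$. If the estimate is within $\rho/(4J)$ of $t$, abort and restart the algorithm. Otherwise the estimate decides compatibility.

\item Compute the value $\tilde x$ of $\pi$ by solving a linear system. If $F(\tilde x)=\tilde x$, return $\tilde x$ and $\pi$.

\item The error $e=\|V^*-\tilde x\|$ lies between $\alpha_0=\|F(\tilde x)-\tilde x\|/2$ and $\beta_0=6\rho$. Apply Lemma~\ref{lem:scale} to the distance test at $\tilde x$, reading far as low. This gives $\alpha\le e\le4\beta\le64\alpha$. Refine from $\tilde x$ to obtain $x'$ with $\|V^*-x'\|\le\rho':=\alpha/100$. Continue with $(x',\rho')$.
\end{enumerate}

We have $\rho'\le0.06\rho$ and $\|x'-x\|\le1.06\rho$, and the next tolerance satisfies $t'\le5\rho'$. So the pairs $(x,t)$ are nested. Moreover $\|\tilde x-x'\|\ge99\rho'>t'$, so $\pi$ becomes incompatible. By Lemma~\ref{lem:sample}, an attempt has an expected $\ell^{O(\ell^{1/3})}$ iterations. It never has more than $2^\ell$.

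In one iteration, each of the $3^\ell$ restrictions can cause an abort for at most two values of $t$. An attempt is therefore aborted with probability at most $2^\ell\cdot2\cdot3^\ell/J=1/50$. The test in the second step guarantees that the output is correct.

With Theorem~\ref{thm:label}, we conclude that
\[
T(n)\le2^{O(n^{1/3}\log^4m)}\,T(n/2).
\]
The exponents form a geometric series as $n$ is halved, which proves the theorem.
\end{proof}

\section{Conclusions}
Exact policy optimization against an adversary takes $2^{O(n^{1/3}\log^4m)}$ operations in expectation, whatever the horizon and however close the ties between policies. For polynomially many actions, this lowers the exponent of the random-facet bound from $1/2$ to $1/3$.

The result falls short of a strongly polynomial algorithm. The bound is subexponential, it counts arithmetic operations, and we do not claim that intermediate numbers have polynomial length. The algorithm also needs the model and is not intended for practical use. The factor $n^{1/3}$ comes only from the sampler of Lemma~\ref{lem:sample}, and the rest of the argument costs a quasipolynomial factor. A better way to sample compatible policies is therefore the natural route to a stronger bound.

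\end{document}
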